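# Classification of random 2-dimensional array patterns: One districted network for noise blocks of all sizes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network; Stability; Concentrated noise; Regional voting; Pattern classification

## Abstract

A districted neural network labels an array by combining the outputs of regional sub-networks. Chen, Xue and Tokuda bounded the stability of a majority network of this kind against rectangular noise blocks of one size. Their bound deteriorates unless the regions are matched to that size. We study the two-label problem with $N$ independent $\pm1$ cells and a known margin $\delta$, and allow any mixture of rectangles with arbitrary contents. On large grids, we construct one districted network that is optimal up to a constant factor, among all classifiers, for every block size simultaneously.

For mixtures of many sizes we also find the leading constant. Suppose blocks of area above $\delta^{-2}$ have total area at most $\rho N$, where $0<\rho<1/2$. As the grid grows and then $\delta\to0$, the largest tolerable sum of the square roots of the block areas is
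$$(1+o(1))\,\frac{(1-2\rho)\,\delta N}{2\sqrt{\ln\ln(1/\delta)}}$$
for blocks placed independently of the array. It is half of this for blocks placed after inspecting the array. The regional sub-networks are explicit but very large, so the results concern attainable stability and not training cost.

## 1. Introduction

### 1.1. Problem definition

Consider an $l\times w$ array of $N=lw$ signs, in which the sign of the class label has a small advantage $\delta$. An undistricted network takes the majority of all cells. The districted network of Chen, Xue, and Tokuda (2010) takes majorities in regions of size $r_l\times r_w$, and then the majority of the regional opinions. We call it the *majority network*.

Let disjoint noise blocks of size $n_l\times n_w$ cover a fraction $\varphi$ of the grid, and let $\Delta$ be the expected opinion of a region that no block touches. Theorem 2 of that paper guarantees the correct label when
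$$\varphi<\frac{n_ln_w/(r_lr_w)}{\left(\lceil\frac{n_l-1}{r_l}\rceil+1\right)\left(\lceil\frac{n_w-1}{r_w}\rceil+1\right)}\cdot\frac{\Delta}{1+\Delta}.\tag{1}$$
This covers one block size, and a good choice of regions requires knowing that size. It also leaves open what other networks could achieve.

We treat all sizes and aspect ratios together. Group the blocks by height and width, each up to a factor of two, and add the square roots of the areas within each group. Write the totals in decreasing order as $S_{(1)}\ge S_{(2)}\ge\cdots$, and put
$$S=\sum_m S_{(m)},\qquad W=\sum_m S_{(m)}\sqrt{2\ln m}.\tag{2}$$
Let $A$ be the total area of the blocks of area above $\delta^{-2}$. Let $\gamma=1$ if the blocks are placed independently of the array, and $\gamma=2$ otherwise.

For independent cells and large grids, Theorem 2 below gives a network, depending only on $\delta$ and $\varepsilon$, that is correct with high probability whenever
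$$\gamma W+C_\varepsilon S+2\delta A\le(1-\varepsilon)\delta N.$$
Theorem 3 is a converse for all classifiers. It applies to every distribution of the noise over the groups of area at most $\delta^{-2}$ (with both sides at most $1/\delta$ if $\gamma=1$), together with an area allowance for larger blocks. In this range the two theorems agree up to a constant factor. Their leading constants agree when $\delta\to0$ and $W/S\to\infty$.

### 1.2. Relation with previous work

The bound (1) grew out of the comparison of regional and national voting by Chen and Tokuda (2003, 2005), which Chen (2010) extended to several candidates. Certified patch defenses also use local opinions or masks (Levine & Feizi, 2020; Xiang et al., 2021, 2022). PatchCleanser, in particular, handles several patches and unknown rectangular shapes. These methods certify individual inputs and do not determine the optimal noise threshold of a statistical model.

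The closest optimality results come from robust statistics. If the blocks belong to one known partition, they are contaminated observations in the sense of Huber (1965), or untrusted batches in the sense of Qiao and Valiant (2018). Blocks of area $a$ can then be tolerated up to a fraction of order $\min\{1,\delta\sqrt a\}$. Our difficulty is that the possible blocks cross one another and have many sizes. Crossing sets also occur when vertices of a random graph are corrupted, where Acharya et al. (2022) obtain bounds that are tight up to logarithmic factors.

Several ideas below are borrowed. Clipping is Huber's device, and combining pairwise tests follows Le Cam and Birgé (see Birgé, 2006). The quantity $W$ is a sorted $\ell^1$ norm of the kind used by Bogdan et al. (2015). Lemma 4 separates Fourier weight by spatial scale, an idea that Chatterjee (2018) used to prove a $1/\sqrt{\log\log n}$ bound for the random field Ising model.

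Our main new step is to alternate clipping with a smoothing operation that roughly halves the margin. Each block can then be treated at the margin suited to its size, without undoing the treatment of earlier blocks.

Section 2 gives the model and four lemmas. Section 3 proves the theorems, Section 4 compares the new network with the majority network, and Section 5 lists open problems.

## 2. Basic model and assumption

### 2.1. Bi-label classification problem and networks

Write $P_\theta$ for the law of independent $\pm1$ cells of mean $\theta$, and $E_\theta$ for its expectation.

**Basic Assumption.** Before concentrated noise is applied, an array $X$ with label $y\in\{+1,-1\}$ has law $P_{y\delta}$, where $0<\delta\le1/2$.

This is the binomial model behind (1). White noise is included in $\delta$: in the notation of Chen et al. (2010), $\delta=\alpha-\beta-2\aleph_w/N$.

A *districted network* has regional sub-networks that read disjoint regions, and an assembling sub-network that reads only their outputs. A regional sub-network may have several real outputs.

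A real function of the cells is *admissible* if it is odd, is nondecreasing in each cell, and changes by at most 2 when one cell changes. We use McDiarmid's (1989) inequality: a function of $n$ independent cells with this last property exceeds its mean by $t$ with probability at most $e^{-t^2/(2n)}$. The lower tail has the same bound.

We write $x(B)=\sum_{i\in B}x_i$. The function $M_Bf$ is the uniform average of $f$ over the values of the cells in $B$.

### 2.2. Noise definition

1. A *noise* is a list of axis-parallel rectangles, called blocks, which may overlap. Their cells are overwritten by arbitrary signs, which may depend on $X$.
2. The placement is *blind* if the list is independent of $X$ given the label, and we then put $\gamma=1$. An unrestricted placement is *adaptive*, and we put $\gamma=2$.
3. An $n_l\times n_w$ block has *class* $\kappa=(\lceil\log_2n_l\rceil,\lceil\log_2n_w\rceil)$. The *dyadic blocks* of class $(k,k')$ are the tiles of the standard $2^k\times2^{k'}$ tiling.
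4. $S_\kappa$ is the sum of $\sqrt{|B|}$ over the listed blocks of class $\kappa$. These totals define $S$ and $W$ by (2).
5. A block is *large* if its area exceeds $\delta^{-2}$, and *small* otherwise. $A$ is the sum of the areas of the large blocks.

For a finitely supported nonnegative vector $s=(s_\kappa)$, put $|s|=\sum s_\kappa$ and define $W(s)$ as in (2). By the rearrangement inequality,
$$W(s)=\min_\pi\sum_\kappa s_\kappa\sqrt{2\ln\pi(\kappa)},\tag{3}$$
where $\pi$ assigns distinct positive integer ranks to the classes.

### 2.3. Stability criterion

A sequence of classifiers *tolerates* a noise budget if its error probability tends to zero as $l,w\to\infty$, for both labels and uniformly over the noise within the budget.

For a nondecreasing classifier, the worst content of a block is the constant $-y$. This is the content used by Chen et al. (2010).

### 2.4. Two operations on a sub-network

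For a nonempty set $B$ of cells and $h\ge0$, define *clipping* by
$$K_{B,h}f=\operatorname{median}(M_Bf-h,\ f,\ M_Bf+h).$$
In particular, $K_{B,0}f=M_Bf$.

For $0<\theta<1$, put $q=\theta/(1+\theta)$ and $\theta^*=2q$. Then
$$1/\theta^*-1=\tfrac12(1/\theta-1).\tag{4}$$
To define *smoothing*, draw one fair sign $\sigma$ and overwrite each cell of $x$ by $\sigma$, independently with probability $q$. Let $H_\theta f(x)$ be the expected value of $f$ on the result.

**Lemma 1.** *Both operations preserve admissibility. Neither introduces dependence on a cell that $f$ ignores. In the supremum norm,*
$$\|K_{B,h}f-K_{B,h'}f'\|\le\|f-f'\|+|h-h'|,\qquad \|H_\theta f-H_\theta f'\|\le\|f-f'\|.$$

**Proof.** Monotonicity and any bound on the effect of a given cell are preserved by fixing cells, averaging, adding constants, and taking maxima and minima. Both operations are composed of these steps. Both commute with the map $f(x)\mapsto-f(-x)$, so they preserve oddness. Finally, averages and medians are 1-Lipschitz in the supremum norm. ∎

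**Lemma 2.** *Let $f$ be admissible, $0<\theta<1$, $a=|B|$ and $T\ge1$.*

1. *$E_\theta K_{B,0}f\ge E_\theta f-\theta a$.*
2. *If $h\ge T\sqrt a+\theta a$, then $E_\theta K_{B,h}f\ge E_\theta f-\sqrt a\,e^{-T^2/2}$.*
3. *$E_\theta H_\theta f=\frac12E_{\theta^*}f$.*

**Proof.** Let $\bar f$ be the conditional expectation of $f$ under $P_\theta$, given the cells outside $B$. Signs of means $\theta$ and $0$ can be coupled to differ with probability $\theta/2$. Hence $\bar f\le M_Bf+\theta a$, which proves item 1.

For item 2, we have
$$f-K_{B,h}f\le(f-M_Bf-h)^+\le(f-\bar f-T\sqrt a)^+.$$
Apply McDiarmid's inequality conditionally on the cells outside $B$. The right side has expectation at most $\int_{T\sqrt a}^\infty e^{-t^2/(2a)}dt\le\sqrt a\,e^{-T^2/2}$.

For item 3, condition on $\sigma$. The overwritten array has independent cells of mean $(1-q)\theta+q\sigma$, which is $\theta^*$ or $0$. Since $f$ is odd, $E_0f=0$. ∎

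### 2.5. Making the two labels indistinguishable

A *link* from $P_\theta$ to $P_{\theta'}$ on a rectangle $\Gamma$ is a random quadruple $(X,\mathcal A,Y,\mathcal A')$. Here $X\sim P_\theta$, $Y\sim P_{\theta'}$, and $X=Y$ outside the blocks in the lists $\mathcal A$ and $\mathcal A'$. The link is *blind* if $\mathcal A$ is independent of $X$ and $\mathcal A'$ is independent of $Y$.

Given a link, let $Z$ equal $Y$ on the blocks of $\mathcal A$ and $X$ elsewhere. Then $Z$ arises from $X$ by noise on $\mathcal A$, and also from $Y$ by noise on $\mathcal A'$.

**Lemma 3.** *Suppose $x(\Gamma)=\sum_Bg_B(x)$, where $B$ runs over a list of blocks in $\Gamma$ and $M_Bg_B=0$. If $\gamma=1$, suppose also that each $g_B$ depends only on the cells of $B$. For every $\xi>0$ there is a link from $P_\delta$ to $P_{-\delta}$, blind if $\gamma=1$, in which each list contains on average at most*
$$\frac{\delta}{1-\delta}\cdot\frac{E_0|g_B|}{\gamma}$$
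*copies of each $B$, and at most $\xi$ additional copies of $\Gamma$.*

**Proof.** We first build a link from $P_\theta$ to $P_{-\theta}$ for small $\theta$. Densities are taken relative to $P_0$, and implied constants may depend on $\Gamma$ and the $g_B$. The densities $p_\pm$ of $P_{\pm\theta}$ satisfy $p_+-p_-=2\theta x(\Gamma)+O(\theta^2)$. Let $g_B^\pm$ be the positive and negative parts of $g_B$. Each of $2\theta g_B^\pm$ has mass $\mu_B=\theta E_0|g_B|$. We assemble the joint law from pieces.

If $\gamma=2$, note that $2\theta g_B^+$ and $2\theta g_B^-$ have the same marginal outside $B$. Couple them, as laws of $X$ and $Y$, so that $X=Y$ outside $B$. On this piece, put $B$ in $\mathcal A$ or in $\mathcal A'$ by a fair coin.

If $\gamma=1$, use two pieces of mass $\mu_B$ for each $B$.

- In the first, draw $X\sim P_\theta$, obtain $Y$ by redrawing $B$ with density proportional to $g_B^-$, and set $(\mathcal A,\mathcal A')=(\{B\},\emptyset)$.
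- In the second, draw $Y\sim P_{-\theta}$, obtain $X$ by redrawing $B$ with density proportional to $g_B^+$, and set $(\mathcal A,\mathcal A')=(\emptyset,\{B\})$.

In either case, the unused densities $e_+$ of $X$ and $e_-$ of $Y$ have equal mass. They satisfy $e_\pm=1+O(\theta)$ and
$$e_+-e_-=p_+-p_--2\theta\sum_Bg_B+O(\theta^2)=O(\theta^2).$$
Choose $t=O(\theta^2)$ with $tp_-+e_+-e_-\ge0$, and add two pieces of mass $t$. The first has marginals $(tp_+,tp_+)$ and lists $(\{\Gamma\},\emptyset)$. The second has marginals $(tp_-+e_+-e_-,\,tp_-)$ and lists $(\emptyset,\{\Gamma\})$.

Both unused densities now equal $e_--tp_+-tp_-$, which is positive for small $\theta$. Place this mass on $X=Y$, with empty lists. If $\gamma=1$, every piece with $\mathcal A\ne\emptyset$ has $X$-marginal proportional to $P_\theta$. Hence $\mathcal A$ is independent of $X$, and likewise $\mathcal A'$ is independent of $Y$.

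Next we increase the margin. Overwrite each cell by $+1$ with probability $q=\theta/(1+\theta)$, using the same cells in $X$ and $Y$. This gives a link from $P_{\theta^*}$ to $P_0$. Using $-1$ instead gives a link from $P_0$ to $P_{-\theta^*}$. Join the two links, conditionally independently given the middle array, and concatenate their lists. We obtain a link from $P_{\theta^*}$ to $P_{-\theta^*}$ with doubled expected counts.

Joining preserves blindness. The unprimed list of the second link is independent of the middle array, and hence of the whole first link. The two unprimed lists are therefore jointly independent of the first array. The primed lists are treated symmetrically.

Finally, choose $\theta$ with $1/\theta-1=2^j(1/\delta-1)$ and repeat this step $j$ times. By (4), the final margin is $\delta$. We have $2^j\theta\le\delta/(1-\delta)$, and $2^jt\to0$ as $j\to\infty$. ∎

**Lemma 4.** *Let $\mathcal K$ be a set of $m$ classes, with $m$ larger than an absolute constant, and put $T=\sqrt{2\ln m}-1$. Let $\Gamma$ be a rectangle of $n$ cells that is tiled by the dyadic blocks of each class in $\mathcal K$. Then*
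$$x(\Gamma)=\sum_Bg_B+R,\qquad \sum_B\sqrt{|B|}\,E_0|g_B|\le\frac nT,\qquad E_0R^2\le\frac n{T^4},$$
*where $B$ runs over these blocks, and each $g_B$ is an odd function of the cells of $B$.*

**Proof.** Set $g_B=0$ for the at most $(1+2\log_2m)^2$ classes of area below $m^2$. This leaves $m'\ge m/2$ classes. For a block $B$ of area $a$ in a remaining class, put
$$\phi_B=\operatorname{sgn}(x(B))\,\mathbf 1\{|x(B)|\ge T\sqrt a\},\qquad \psi_B=\frac{a\,\phi_B}{E_0[x(B)\phi_B]}.$$
By the Berry–Esseen theorem, the distribution function of $x(B)/\sqrt a$ is within $a^{-1/2}\le1/m$ of the standard normal one. Thus
$$E_0|\phi_B|\ge p:=\frac{e^{-T^2/2}}{2T}-\frac2m,\qquad\text{where}\quad mp=\frac{e^{T+1/2}}{2T}-2.$$
Since $E_0[x(B)\phi_B]\ge T\sqrt a\,E_0|\phi_B|$, we get
$$E_0|\psi_B|\le\sqrt a/T,\qquad E_0\psi_B^2\le a/(T^2p).$$
Taking $g_B=\psi_B/m'$ gives the first inequality. The remainder is $R=-\sum_Bz_B/m'$, where $z_B=\psi_B-x(B)$.

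Expand $\psi_B$ in the orthonormal basis of products $\prod_{i\in U}x_i$. It is odd and symmetric, and its linear part is $x(B)$. Hence $z_B$ involves only sets with $|U|\ge3$, its coefficients depend only on $|U|$, and $E_0z_B^2\le E_0\psi_B^2$. For $I\subseteq B$, the subsets of $I$ therefore carry at most a fraction $(|I|/|B|)^3$ of $E_0z_B^2$.

Let $B,B'$ have classes $\kappa,\kappa'$, and put $I=B\cap B'$. By the Cauchy–Schwarz inequality,
$$|E_0z_Bz_{B'}|\le\frac{|I|^3}{|B||B'|\,T^2p}=\frac{|I|\,2^{-\|\kappa-\kappa'\|_1}}{T^2p}.$$
The equality holds because two intersecting dyadic intervals are nested. For fixed $\kappa,\kappa'$, the sets $I$ partition $\Gamma$. Also, $\sum_{\kappa'}2^{-\|\kappa-\kappa'\|_1}\le9$. Hence $E_0R^2\le9n/(m'pT^2)$, which is at most $n/T^4$ for large $m$. ∎

## 3. Theorems, conclusions and conjecture

### 3.1. The stability of a regional sub-network

The first theorem uses no geometry. Its sets may have any shapes and may intersect in any way.

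**Theorem 1.** *Let $\mathcal B$ be a finite list of nonempty subsets of a set of $n$ cells, with numbers $T_B\ge1$. Let $0<\eta<1$, and put*
$$h_B=T_B\sqrt{|B|}+\max\{\sqrt{|B|},\ \delta|B|\}.$$
*There are admissible functions $f_{\mathcal A}$, indexed by the sublists $\mathcal A$ of $\mathcal B$, such that, with $f=f_\emptyset$:*

1. *$f_{\mathcal A}$ ignores all cells in the sets of $\mathcal A$;*
2. *$\|f-f_{\mathcal A}\|\le\sum_{B\in\mathcal A}h_B$;*
3. *the mean satisfies*
$$E_\delta f_{\mathcal A}\ge\delta\Big[(1-\eta)n-\frac2\eta\sum_{B\in\mathcal B}|B|e^{-T_B^2/2}-\sum_{B\in\mathcal A}|B|\Big].$$

**Proof.** Put $\theta_0=\delta$ and $\theta_{j+1}=\theta_j^*$. This sequence increases to 1, and $\theta_{j+1}\le2\theta_j$. Let $J$ be the last index with $\theta_J\le\eta$, or $0$ if there is none. Then $\theta_J>\eta/2$. By (4), $2^{-j}\theta_j=\delta(1-\theta_j)/(1-\delta)$, so
$$2^{-j}\theta_j\le\delta,\qquad 2^{-J}\theta_J\ge(1-\eta)\delta.\tag{5}$$

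Assign to each $B$ the largest stage $j\le J$ with $\theta_j\le|B|^{-1/2}$, or stage $0$ if there is none. At this stage,
$$\theta_j|B|\le\max\{\sqrt{|B|},\delta|B|\},\qquad \theta_j\ge\frac{\eta}{2\sqrt{|B|}}.\tag{6}$$
The second inequality follows from $\theta_J>\eta/2$ if $j=J$, and from $\theta_{j+1}>|B|^{-1/2}$ otherwise.

To construct $f$, start with the sum of all $n$ cells and pass through the stages $j=J,J-1,\dots,0$. At stage $j$, apply $K_{B,h_B}$ for each set of that stage, in a fixed order. Then, if $j>0$, apply $H_{\theta_{j-1}}$. Construct $f_{\mathcal A}$ in the same way, with $h_B$ replaced by $0$ for $B\in\mathcal A$. Lemma 1 gives admissibility and items 1 and 2.

For item 3, follow the mean of the current function under $P_{\theta_j}$, multiplied by $2^{-j}$. By (5), this quantity starts at no less than $(1-\eta)\delta n$. Lemma 2, with (5) and (6), controls each step:

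- Smoothing and passing to stage $j-1$ leave it unchanged.
- Clipping at $B\in\mathcal A$ lowers it by at most $2^{-j}\theta_j|B|\le\delta|B|$.
- Clipping at any other $B$ lowers it by at most $2^{-j}\sqrt{|B|}e^{-T_B^2/2}\le(2\delta/\eta)|B|e^{-T_B^2/2}$.

Its final value is $E_\delta f_{\mathcal A}$. ∎

### 3.2. The stability of the districted network

**Theorem 2.** *For every $0<\varepsilon<1$ there is $C=C(\varepsilon)$ with the following property. For $0<\delta\le1/2$ and $l,w\ge C\delta^{-3}$, there is a nondecreasing districted network whose regional sub-networks depend only on $\delta$ and $\varepsilon$. For either label and either kind of placement, it is correct with probability at least $1-e^{-\delta^2N/C}$ against any noise satisfying*
$$\gamma W+CS+2\delta A\le(1-\varepsilon)\delta N.\tag{7}$$

**Proof.** Fix an integer $b$ with $\eta:=2^{2-b}\le\varepsilon/15$. The series $\sum_m m^{-1}e^{-\sqrt{2\ln m}}$ converges, so we can choose $c=c(\varepsilon)\ge1$ with
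$$2\sum_{m\ge1}e^{-(\sqrt{2\ln m}+c)^2/2}\le\frac{\eta^2}{2(2^b+1)^4}.\tag{8}$$
Let $D$ be the least power of two above $C_1\delta^{-3}$. Blocks with both sides at most $D$ form $\nu=(1+\log_2D)^2$ classes. For $C_1=C_1(\varepsilon)$ large enough,
$$2(\sqrt{2\ln\nu}+c)\le\eta\delta\sqrt{D/2}.\tag{9}$$

*Regions.* Divide the grid into squares of side $D/\eta$, ignoring incomplete ones. The *core* of a region is what remains after deleting its last $D$ rows and columns. For large $C$, the cores contain at least $(1-\eta)^4N$ cells. A block with both sides at most $D$ meets at most one core.

*Frames.* Round each side of a block outward to a lattice. If its length lies in $(2^{k-1},2^k]$, use lattice spacing $\max\{1,2^{k-b}\}$. Call the result the *frame* of the block, and give it the class of that block. Each side grows by a factor of at most $1+\eta$ and spans at most $2^b+1$ lattice steps. A cell therefore lies in at most $(2^b+1)^4$ frames of any one class.

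*The network.* Let $\pi,\pi'$ be rankings of the $\nu$ classes by $1,\dots,\nu$, and put
$$T_\kappa=\sqrt{2\ln\min\{\pi(\kappa),\pi'(\kappa)\}}+c.$$
In each core, apply Theorem 1 to the nonempty intersections of the core with all frames of these classes, using the numbers $T_\kappa$. By (8), the middle term in item 3 is at most $\eta n$.

The regional sub-network outputs the resulting value of $f$ for each unordered pair $\pi,\pi'$. Let $F_{\pi,\pi'}=F_{\pi',\pi}$ be the sum of these outputs over the regions. The assembling sub-network returns
$$\operatorname{sgn}\ \max_\pi\min_{\pi'}F_{\pi,\pi'}.\tag{10}$$

*The cost of the noise.* Given a noise, let $\pi$ rank the $\nu$ classes by decreasing $S_\kappa$. Over these classes, $\sum S_\kappa\sqrt{2\ln\pi(\kappa)}\le W$. Let $\pi'$ be arbitrary.

Cut every block with a side above $D$ into pieces with both sides at most $D$ and area at least $D/2$. By (9), a piece of area $a$ is large and satisfies $\gamma T_\kappa\sqrt a\le\eta\delta a$.

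For each uncut block or piece that meets a core, take the intersection of its frame with that core. These sets form a list $\mathcal A$ covering every altered cell that the network reads. Put
$$\Lambda=\begin{cases}\sum_{B\in\mathcal A}(h_B+\delta|B|),&\gamma=1,\\[2pt] \sum_{B\in\mathcal A}2h_B,&\gamma=2.\end{cases}$$
A block or piece of area $a$ contributes at most $(1+\eta)^2[\gamma T_\kappa\sqrt a+2\max\{\sqrt a,\delta a\}]$. If $C\ge2c+2$, summing and using (7) gives
$$\Lambda\le(1+\eta)^3\big[\gamma W+(2c+2)S+2\delta A\big]\le(1-8\eta)\delta N.\tag{11}$$

*The decision.* Let the label be $+1$ and let $X'$ be the noisy array. Write $F=F_{\pi,\pi'}$, and let $F_{\mathcal A}$ be the corresponding sum of the functions $f_{\mathcal A}$.

For blind placement, condition on the list of blocks. Theorem 1 gives
$$F(X')\ge F_{\mathcal A}(X)-\sum_{\mathcal A}h_B,\qquad E_\delta F_{\mathcal A}\ge(1-6\eta)\delta N-\delta\sum_{\mathcal A}|B|.$$
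For adaptive placement, use $F_{\mathcal A}(X')=F_{\mathcal A}(X)$ and apply item 2 twice. This gives
$$F(X')\ge F(X)-2\sum_{\mathcal A}h_B,\qquad E_\delta F\ge(1-6\eta)\delta N.$$

In either case, at most $(\nu!)^2$ fixed admissible functions of $X$ are involved. The probability that any of them falls $\eta\delta N$ below its mean is at most $(\nu!)^2e^{-\eta^2\delta^2N/2}$. For large $C$ this is at most $e^{-\delta^2N/C}$, since $\ln\nu!=O(\ln^3D)$ and $\delta^2N\ge C^2\delta^{-4}$.

Outside this event, (11) gives $F_{\pi,\pi'}(X')\ge(1-7\eta)\delta N-\Lambda>0$ for every $\pi'$, so (10) returns $+1$. For the label $-1$, oddness gives a ranking $\pi$ with $F_{\pi',\pi}(X')<0$ for every $\pi'$. Every minimum in (10) is then negative. ∎

### 3.3. The limit on the stability of any classifier

**Theorem 3.** *For every $0<\varepsilon<1$ there is $C'=C'(\varepsilon)$ with the following property. Let $0<\delta\le1/2$ and $0\le\rho<1/2$. Let $s\ge0$ be supported on classes $(k,k')$ with $2^{k+k'}\le\delta^{-2}$. If $\gamma=1$, require also $2^k,2^{k'}\le1/\delta$. Suppose*
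$$\gamma\max\{W(s)-C'|s|,\ |s|\}>(1-2\rho)\frac{\delta}{1-\delta}.\tag{12}$$
*Then there is a noise for each label, blind if $\gamma=1$, under which every classifier errs with probability at least $1/2-o(1)$ for one of the labels, as $l,w\to\infty$. The noise consists of:*

1. *small blocks with $S_\kappa\le s_\kappa N$ for every $\kappa$;*
2. *one strip of area at most $\rho N$;*
3. *only if $\gamma=1$, large squares of one size, with $\sum|B|\le\varepsilon N$ and $\sum\sqrt{|B|}\le\varepsilon|s|N$.*

**Proof.** Choose $\delta'\in(\delta/(1-\delta),3\delta]$ such that the left side of (12) exceeds $(1-2\rho)\delta'$. Let $\Gamma$ be a dyadic square, with side in $(1/\delta,2/\delta]$ if $\gamma=1$ and side at least $\delta^{-2}$ if $\gamma=2$. Put $n=|\Gamma|$.

For a large $m_0=m_0(\varepsilon)$, put $\tau_m=1$ when $m<m_0$, and $\tau_m=\sqrt{2\ln m}-2$ otherwise. This sequence is nondecreasing, and $\tau_m\ge\max\{1,\sqrt{2\ln m}-C'\}$ with $C'=\sqrt{2\ln m_0}$.

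*Links on one tile.* Call the expected value of $n^{-1}\sum\sqrt{|B|}$ over a list its *usage*. Let $\mathcal K$ be a set of $m\ge1$ classes in the support of $s$. We claim that there is a link from $P_\delta$ to $P_{-\delta}$ on $\Gamma$, blind if $\gamma=1$, with the following properties. In each list, the usage of small blocks is bounded class by class by a vector $u^{\mathcal K}$ supported on $\mathcal K$, with
$$|u^{\mathcal K}|=\delta'/(\gamma\tau_m).\tag{13}$$
The only other block is $\Gamma$, which occurs only if $\gamma=1$. Its expected count is below $\varepsilon$ and its usage is below $\varepsilon|u^{\mathcal K}|$.

We use Lemma 3, replacing each additional copy of $\Gamma$ by its tiling with one class of $\mathcal K$. For small $\xi$, the slack in $\delta'$ absorbs this cost. There are three cases.

- If $m<m_0$, take $g_B=x(B)$ on the dyadic blocks of one class. Then $\sum\sqrt{|B|}E_0|g_B|\le n$.
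- If $m\ge m_0$ and $\gamma=2$, use Lemma 4. Reveal the dyadic blocks $Q$ of one class in turn, and write $R=\sum_QR_Q$ as a sum of martingale differences. Then $M_QR_Q=0$. Orthogonality and Cauchy–Schwarz give $\sum\sqrt{|Q|}E_0|R_Q|\le\sqrt{nE_0R^2}\le n/T^2$. The total is at most $n/T+n/T^2\le n/\tau_m$.
- If $m\ge m_0$ and $\gamma=1$, use Lemma 4 with $g_\Gamma=R$. The expected count of $\Gamma$ is at most $\delta'\sqrt n/T^2\le6/T^2$. Its usage is at most $\delta'/T^2\le\delta'/(T\tau_m)$.

Taking $m_0$ large, and increasing $u^{\mathcal K}$ to obtain equality in (13), proves the claim.

*Spending the budget.* Start with budget $s$ and all classes in its support. When a set $\mathcal K_m$ of $m$ classes remains, subtract the largest multiple $v_mu^{\mathcal K_m}$ that keeps the budget nonnegative. Then remove one exhausted class and give it rank $\pi(\kappa)=m$.

At the end, $s=\sum_mv_mu^{\mathcal K_m}$. Every class in $\mathcal K_m$ has rank at most $m$. With $v=\sum v_m$, it follows that
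$$\max\{W(s)-C'|s|,|s|\}\le\sum_\kappa s_\kappa\tau_{\pi(\kappa)}\le\sum_mv_m\tau_m|u^{\mathcal K_m}|=\frac{\delta'v}{\gamma},$$
where the first inequality uses (3). Thus $v>1-2\rho$.

*The noise.* Reserve two disjoint strips of $\lfloor\rho w\rfloor$ columns each. Under the label $+1$, redraw the first with mean $-\delta$. Under the label $-1$, redraw the second with mean $\delta$.

Tile the rest of the grid by copies of $\Gamma$. Use the link for $\mathcal K_m$ on a share $v_m/v+o(1)$ of the tiles, independently across tiles, to produce the common array $Z$ of Section 2.5. Cover the leftover cells by $O(l+w)$ blocks of one class in the support of $s$, and set these cells to $+1$ under both labels. The noisy array now has the same law under both labels.

In class $\kappa$, the expected value of $S_\kappa/N$ is at most $(1-2\rho)s_\kappa/v+o(1)$. By the law of large numbers and the bounds on the copies of $\Gamma$, all budgets hold with probability $1-o(1)$. If a list exceeds a budget, apply no noise. This preserves blindness and leaves the two laws at total variation distance $o(1)$. The two error probabilities of any classifier therefore add up to at least $1-o(1)$. ∎

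### 3.4. Conclusions

Rank the two classes of large blocks in Theorem 3 first. Then (3) shows that its noise has $W\le(W(s)+3|s|+o(1))N$. It also has $S\le(2|s|+o(1))N$ and $A\le(\rho+\varepsilon)N$. For the budgets covered by Theorem 3, conditions (7) and (12) therefore agree up to a constant factor. When $\delta\to0$ and $W(s)/|s|\to\infty$, both place the threshold at
$$\gamma W+2\delta A=(1+o(1))\,\delta N.$$
We record the two extreme cases: one block size, and unrestricted sizes.

**Corollary 1.** *For every $n_l,n_w$ simultaneously, with $a=n_ln_w$, the network of Theorem 2 tolerates disjoint, adaptively placed $n_l\times n_w$ blocks covering a fraction*
$$\varphi\le(1-\varepsilon)\frac{\delta\sqrt a}{C+2\delta\sqrt a}.$$
*For fixed $n_l,n_w$, no classifier tolerates $\varphi>\min\{1/2,\,2\delta\sqrt a\}$, even if the size is known and the placement is blind.*

**Proof.** Here $W=0$, $S=\varphi N/\sqrt a$ and $A\le\varphi N$, so (7) gives the first statement.

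The second is the classical contamination argument. Let $t$ be the total variation distance between $P_\delta$ and $P_{-\delta}$ on $a$ cells. By Cauchy–Schwarz, the probability of any event has $\theta$-derivative at most $\frac12\sqrt{a/(1-\theta^2)}$. Hence
$$t\le\min\{1,\,2\delta\sqrt a\}.\tag{14}$$
Take grids tiled by the blocks, and corrupt each tile independently with probability $t/(1+t)$. Under the label $y$, fill it from the normalized measure $(P_{-y\delta}-P_{y\delta})^+$. Under both labels, each tile then has law $\max\{P_\delta,P_{-\delta}\}/(1+t)$. The corrupted fraction tends to $t/(1+t)<\varphi$. ∎

**Corollary 2.** *Fix $0<\rho<1/2$ and the kind of placement. Let $\sigma^*$ be the supremum of the $\sigma$ for which some classifier tolerates all noise with $S\le\sigma N$ and $A\le\rho N$. As $\delta\to0$,*
$$\sigma^*=(1+o(1))\frac{(1-2\rho)\,\delta}{2\gamma\sqrt{\ln\ln(1/\delta)}},$$
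*and the networks of Theorem 2 attain this value asymptotically.*

**Proof.** Put $\lambda=2\sqrt{\ln\ln(1/\delta)}$. Rank the classes $(k,k')$ by increasing $k+k'$. A block of area $a$ then has rank at most $(4+\log_2a)^2$. Its contribution to the sum in (3) is at most $(1+o(1))\lambda\sqrt a$ if $a\le\delta^{-3}$, and is uniformly $o(\delta a)$ otherwise. Thus $W\le(1+o(1))\lambda S+o(\delta A)$. Theorem 2, with $\varepsilon$ arbitrarily small, gives the lower bound on $\sigma^*$.

For the upper bound, let $s$ be constant on the $(1+\lfloor\log_2(1/\delta)\rfloor)^2$ classes with $2^k,2^{k'}\le1/\delta$. Then $W(s)=(1+o(1))\lambda|s|$. Apply Theorem 3 with $\rho-\varepsilon$ in place of $\rho$. Condition (12) holds for some
$$|s|=(1+o(1))\frac{(1-2\rho+2\varepsilon)\delta}{\gamma\lambda}.$$
The noise has $A\le\rho N$ and $S\le(1+\varepsilon)|s|N+\sqrt N$. Let $\varepsilon\to0$. ∎

### 3.5. Conjecture

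For blind placement, Theorem 3 restricts the side lengths and uses a few extra squares. Both serve to remove the remainder $R$ of Lemma 4. We conjecture that neither is needed for the leading constant.

## 4. Comparison with the majority network

We compare the networks analytically and report no experiments. Put $r=r_lr_w$ and $a=n_ln_w$. By (14), $\Delta\le2\delta\sqrt r$. The right side of (1) is therefore at most
$$\min\{1,a/r\}\cdot\min\{1/2,2\delta\sqrt r\}\le\min\{1/2,2\delta\sqrt a\}.$$
By Corollary 1, one network recovers the best case of (1), up to a constant factor, for all block sizes at once. No choice of regions allows the majority network to do the same.

**Proposition 1.** *Let $\delta\le1/16$ and fix any region size. As $l,w\to\infty$, there is a deterministic set of disjoint equal strips, each spanning the grid and together covering at most $4\sqrt\delta\,N$ cells, with the following effect. When the strips are filled with $-1$, the majority network misclassifies a positive array with probability tending to 1.*

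**Proof.** Suppose first that $r\le1/\delta$, so that $\Delta\le2\sqrt\delta$. Overwrite one strip of whole regions, covering a fraction between $3\sqrt\delta$ and $4\sqrt\delta$ of the grid. The average expected opinion is then at most $-\sqrt\delta$.

Now let $r>1/\delta$. We may assume $r_w\ge r_l$, so that $r_w>\delta^{-1/2}$. Overwrite the first $\lceil3\sqrt\delta\,r_w\rceil\le4\sqrt\delta\,r_w$ columns of every region. These columns form equal strips. Each regional sum has mean at most $-2\sqrt\delta\,r$ and variance at most $r$. By Chebyshev's inequality, it is nonnegative with probability at most $1/(4\delta r)<1/4$.

In both cases, the law of large numbers completes the proof. ∎

By Corollary 1, the network of Theorem 2 tolerates strips of the same dimensions covering any fixed fraction below $(1-\varepsilon)/2$.

## 5. Further work and open problems

For fixed $\delta$ and $\varepsilon$, our network is evaluated in time linear in $N$. However, the direct implementation of Theorem 1 has size exponential in the number of cells of a region. Whether sub-networks of size polynomial in $1/\delta$ can reach the same threshold is open.

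For a single block size, we determine the optimal tolerance only up to a constant factor. A majority network tuned to that size may have a better constant than Corollary 1. Finding the exact constant there, and treating dependent cells or more than two labels, are natural next steps.
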